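# Worst-Case Errors away from the Chebyshev Center of Sets Induced by Quadratic Matrix Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bounded set induced by a quadratic matrix inequality (QMI), the worst-case error of the Chebyshev center has a closed form in every unitarily invariant norm. This paper asks for which norms the worst-case error of an *arbitrary* estimate can still be approximated. For norms that can be evaluated in polynomial time, the answer is governed by one quantity, called the *depth* of the norm. Bounded depth gives a polynomial-time approximation scheme, while polynomially growing depth makes approximation within some constant factor NP-hard. Unless 3SAT is solvable in subexponential time infinitely often, a quasi-polynomial-time scheme exists *if and only if* the depth is polylogarithmic. In particular, if P ≠ NP, the spectral norm is the only Schatten norm with a polynomial-time scheme, and the norm $\sum_i i^{-\vartheta}\sigma_i$ has one exactly when $\vartheta\ge1$. The paper also gives two-sided error bounds valid in all unitarily invariant norms and discusses consequences for data-driven modeling.

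## 1 Introduction

When a linear system is observed under energy-bounded noise, the parameters that explain the data form the solution set of a quadratic matrix inequality (QMI) [2]. Shakouri, van Waarde and Camlibel [1] showed that such a set, if bounded, has a Chebyshev center common to all norms. They also gave its Chebyshev radius in closed form for every unitarily invariant norm. Chebyshev radii have since been used in experiment design [3].

The *worst-case error* of an estimate is its largest distance to an element of the set. The formula in [1] gives this error for one estimate, the center. In practice a model is often regularized, reduced, or taken from an earlier experiment, so one needs the worst-case error of other estimates as well. This is the same as asking whether a QMI-induced set lies in a prescribed ball.

Two cases of this question have been treated. In the spectral norm, Petersen's lemma [4, 5] reduces it to a search over one scalar. In the Frobenius norm, it contains the unbalanced Procrustes problem, which Shu recently proved to be NP-hard [6]. See also [7] for general quadratic optimization over Stiefel manifolds. To our knowledge, it has not been determined which other unitarily invariant norms are tractable, or which property of a norm is responsible.

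In this paper, we identify that property. The depth of a norm is the index beyond which the singular values can be thinned out by a factor of two with little effect on the norm. For every efficiently computable norm, we prove a lower bound and an upper bound in terms of the depth (Theorem 7). If the depth is $k$, approximating the worst-case error is at least as hard as a gap version of maximum cut on about $\sqrt k$ vertices. Conversely, the error can be approximated in time $s^{O(k^2)}$ on inputs of length $s$. Under a complexity assumption, these bounds characterize the norms with a quasi-polynomial-time approximation scheme (Corollary 8). The upper bound rests on a structural fact: one element of the set is nearly worst-case for all singular values at once, at the price of a sharp factor of two in the index (Theorem 13).

Several ingredients are borrowed. Measuring a norm by its response to dilations is the idea behind the Boyd indices [8]. The use of an expanding group in Lemma 9 is familiar from quantum expanders [9], and Lemma 10 is in the spirit of perturbation gadgets [10]. The rounding in Lemma 12 follows [11]. Theorem 13 uses a deflation like that of superoptimal approximation [12], and its one-parameter formula resembles the one for real perturbation values [13].

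Section 2 collects preliminaries. Section 3 states and proves the main results, Section 4 applies them to data-driven modeling, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

For indices, $[i,j]$ denotes an interval of integers. The set of nonnegative nonincreasing vectors in $\mathbb R^n$ is $\mathbb R^n_\downarrow$, and entries with index larger than $n$ are read as zero. For an index set $I$, we write $\mathbf 1_I$ for its indicator vector and $w(I):=\sum_{i\in I}w_i$. For nonnegative vectors, $x\prec_w y$ means that for each $j$ the sum of the $j$ largest entries of $x$ is at most that of $y$.

All matrices are real. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in nonincreasing order. The spectral and Euclidean norms are denoted by $\|\cdot\|$, and the Frobenius norm by $|\cdot|_F$. The symmetric and skew-symmetric parts of $M$ are $\operatorname{sym}M$ and $\operatorname{skew}M$. We write $\mathcal S:=\{S:\|S\|\le1\}$ for the set of contractions, with the size given by the context.

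### 2.2 Worst-case errors over QMI-induced sets

As in [1], let $\boldsymbol\Pi^-_{q,p}$ consist of the symmetric block matrices $\Pi$ with $\Pi_{11}\in\mathbb R^{q\times q}$ and $\Pi_{22}\in\mathbb R^{p\times p}$ such that $\Pi_{22}<0$ and $\Pi|\Pi_{22}:=\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21}\ge0$. Given a norm $|\cdot|$ and an estimate $Z_0\in\mathbb R^{p\times q}$, define

$$
\mathcal Z_p(\Pi):=\left\{Z:\begin{bmatrix}I\\Z\end{bmatrix}^\top\Pi\begin{bmatrix}I\\Z\end{bmatrix}\ge0\right\},\qquad
\operatorname{err}(\Pi,Z_0):=\max_{Z\in\mathcal Z_p(\Pi)}|Z-Z_0|.
$$

**Proposition 1** ([2, Thm. 3.3]). *For $\Pi\in\boldsymbol\Pi^-_{q,p}$, we have $\mathcal Z_p(\Pi)-Z_0=C+L\mathcal SR$, where*

$$
C=-\Pi_{22}^{-1}\Pi_{21}-Z_0,\qquad L=(-\Pi_{22})^{-1/2},\qquad R=(\Pi|\Pi_{22})^{1/2}.
$$

Conversely, any set $C+L\mathcal SR$ with $L,R$ square and $L$ invertible arises from

$$
\Pi=\operatorname{diag}\big(R^\top R,\,-(LL^\top)^{-1}\big),\qquad Z_0=-C. \tag{1}
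$$

The case solved in [1] is $C=0$. We also need Petersen's lemma.

**Proposition 2** ([4], see also [5]). *Let $F$ be symmetric. Then $F+ASB+(ASB)^\top<0$ for all $S\in\mathcal S$ if and only if $F+\tau AA^\top+\tau^{-1}B^\top B<0$ for some $\tau>0$.*

### 2.3 Unitarily invariant norms and their depth

Let $n=\min\{p,q\}$. A unitarily invariant norm has the form $|X|=g(\sigma(X))$, where $g$ is a *symmetric gauge function*: a norm on $\mathbb R^n$ invariant under permutations and sign changes. We normalize $g(e_1)=1$.

We use the following facts from [14]. For nonnegative vectors, $x\prec_w y$ implies $g(x)\le g(y)$. We have $|AXB|\le\|A\|\,|X|\,\|B\|$. Finally, $|X|$ is at least the value of $g$ at the main diagonal of $X$.

For $k\in[1,n]$, define the thinning map $T_k:\mathbb R^n_\downarrow\to\mathbb R^n_\downarrow$ by

$$
(T_kx)_i:=\begin{cases}x_i,&i\le k,\\ x_{2i},&i>k.\end{cases}
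$$

**Definition 3.** The *depth* $\operatorname{dep}_\varepsilon(g)$ is the smallest $k\in[1,n]$ such that

$$
g(T_kx)\ge(1-\varepsilon)g(x)\quad\text{for all }x\in\mathbb R^n_\downarrow. \tag{2}
$$

The vector $T_kx$ is entrywise nondecreasing in $k$, and $T_nx=x$. Hence (2) holds exactly for $k\ge\operatorname{dep}_\varepsilon(g)$. For example, the spectral norm has depth one. The nuclear norm has depth larger than $n/2$ when $\varepsilon<1/2$, as $x=\mathbf 1_{[1,n]}$ shows.

### 2.4 Computational setting

A family $(g_n)_{n\ge1}$ of normalized symmetric gauge functions is *computable* if $g_n$ can be evaluated at a rational vector to $b$ binary places in time polynomial in $b$ and the input length. An *instance* is a rational pair $(\Pi,Z_0)$ with $\Pi\in\boldsymbol\Pi^-_{q,p}$. Its bit length is denoted by $s$, and its error is measured with $g_{\min\{p,q\}}$.

An algorithm *approximates the error within a factor $F$* if it returns a number between $\operatorname{err}/F$ and $\operatorname{err}$. A *polynomial-time scheme* consists of a deterministic polynomial-time algorithm for each $F>1$. A *quasi-polynomial-time scheme* is allowed time $\exp((\log s)^{O(1)})$.

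We rely on three known results. For a graph $G$, let $\operatorname{uncut}G$ be the least number of edges left uncut by a bipartition of the vertices.

**Proposition 4** (see [15]). *There are rationals $0<\alpha<\beta\le3/2$ such that, among simple graphs with $N$ vertices and maximum degree at most three, it is NP-hard to distinguish those with $\operatorname{uncut}G\le\alpha N$ from those with $\operatorname{uncut}G\ge\beta N$.*

We call these *yes-graphs* and *no-graphs*, respectively. Simplicity is no restriction, since subdividing every edge twice preserves $\operatorname{uncut}G$.

**Proposition 5** ([16, Thm. 1.2 and Cor. 1.6]). *Real solvability of $m$ rational quadratic equations of total bit length $s$ can be decided in time $s^{O(m)}$.*

The last result is Kazhdan's property (T) for $\mathrm{SL}_3(\mathbb Z)$. Let $E_1,\dots,E_6$ be the generators $I+e_ie_j^\top$, $i\ne j$.

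**Proposition 6** ([17, Secs. 1.1 and 4.2]). *There is a constant $c_0$ such that, for every finite-dimensional orthogonal representation $\varrho$ of $\mathrm{SL}_3(\mathbb Z)$, every vector $\xi$ lies within $c_0\sum_{i=1}^6\|\varrho(E_i)\xi-\xi\|$ of the subspace of fixed vectors.*

## 3 Main results

Our main theorem bounds the difficulty of the worst-case error from both sides in terms of the depth. The exponents in the running times may depend on $\varepsilon$ and on the family of norms.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for every computable family $(g_n)$ and every rational $0<\varepsilon\le1/10$.*

**(a)** *There are a constant $c_\varepsilon$ and an algorithm that takes an integer $n$ and a graph $G$ as in Proposition 4, and runs in time polynomial in $n$ and $N$. It either reports failure or returns an instance with $(p,q)=(2n,n)$ and a rational $\theta>0$ such that*

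$$
\operatorname{err}\ge(1+c\varepsilon^{12})\,\theta\ \text{ for a yes-graph},\qquad
\operatorname{err}\le\theta\ \text{ for a no-graph}.
$$

*It does not fail if $\operatorname{dep}_\varepsilon(g_n)\ge c_\varepsilon N^2$.*

**(b)** *Given an instance with $\min\{p,q\}=n$ and an integer $k\in[\operatorname{dep}_\varepsilon(g_n),n]$, a number between $(1-5\varepsilon)\operatorname{err}$ and $\operatorname{err}$ can be computed in time $s^{O(k^2)}$.*

No smoothness of the norms is assumed, and the functions $g_n$ for different $n$ need not be related. To state the resulting classification, we use the assumption that 3SAT is not solvable in subexponential time infinitely often.

**(H)** There is $\delta>0$ such that, for every deterministic algorithm for 3SAT and all large $m$, the worst-case running time on formulas of length at most $m$ exceeds $2^{m^\delta}$.

**Corollary 8.** *Let $(g_n)$ be a computable family.*

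**(a)** *If $\sup_n\operatorname{dep}_\varepsilon(g_n)<\infty$ for every $\varepsilon>0$, the worst-case error has a polynomial-time scheme.*

**(b)** *If $\operatorname{dep}_\varepsilon(g_n)\ge n^\delta$ for some rational $0<\varepsilon\le1/10$, some $\delta>0$ and all large $n$, then approximation within any factor below $1+c\varepsilon^{12}$ is NP-hard.*

**(c)** *Under (H), a quasi-polynomial-time scheme exists if and only if, for every $\varepsilon>0$, the depth $\operatorname{dep}_\varepsilon(g_n)$ is bounded by a polynomial in $\log n$.*

To prove Theorem 7(a), we need four auxiliary results. The first three produce, in every sufficiently large dimension, a bounded instance for which the largest *mean* squared singular value is hard to approximate. The fourth locates the singular values to which the given norm is sensitive. In the first three lemmas, all constants in $O(\cdot)$ are absolute.

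**Lemma 9.** *Let $h=\pi^2+\pi+1\ge N$ with $\pi$ prime. One can construct, in time polynomial in $h$, permutation matrices $P_1,\dots,P_7$ of size $Nh$ that commute with all matrices $D_\chi:=\operatorname{diag}(\chi)\otimes I_h$, $\chi\in\{\pm1\}^N$, and such that every orthogonal $U$ satisfies*

$$
\min_\chi|U-D_\chi|_F=O(\Delta),\qquad\Delta:=\sqrt N+\sum_{i=1}^7|UP_i-P_iU|_F.
$$

*Proof.* The group $\mathrm{SL}_3(\mathbb Z)$ acts, through its quotient $\mathrm{SL}_3(\mathbb F_\pi)$, on the $h$ points of the projective plane over $\mathbb F_\pi$. Let $Q_i$ be the permutation matrix of $E_i$, and set $P_i:=I_N\otimes Q_i$ for $i\le6$. Set $P_7:=\operatorname{diag}(\Gamma,\Gamma^2,\dots,\Gamma^N)$, where $\Gamma$ is the cyclic shift of order $h$. These matrices commute with every $D_\chi$.

The action is doubly transitive. Hence the matrices commuting with all $Q_i$ are spanned by $I$ and $J:=\mathbf 1\mathbf 1^\top/h$. Let $\bar U$ be the average of the conjugates of $U$ under the finite group generated by $P_1,\dots,P_6$. This is the orthogonal projection of $U$ onto the fixed subspace of the conjugation action, so $|U-\bar U|_F=O(\Delta)$ by Proposition 6. Since $\bar U$ is a contraction,

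$$
\bar U=F\otimes(I-J)+F'\otimes J
$$

for contractions $F,F'\in\mathbb R^{N\times N}$. Thus $|\bar U-F\otimes I|_F=|F'-F|_F\le2\sqrt N$, and $|U-F\otimes I|_F=O(\Delta)$.

It follows that the commutator of $F\otimes I$ and $P_7$ has Frobenius norm $O(\Delta)$. Its $(v,w)$ block is $F_{vw}(\Gamma^w-\Gamma^v)$, and the matrices $\Gamma,\dots,\Gamma^N$ have disjoint supports. Its norm therefore equals $\sqrt2\,|(F-F_0)\otimes I|_F$, where $F_0$ is the diagonal part of $F$. Hence $|U-F_0\otimes I|_F=O(\Delta)$.

Let $\chi$ consist of the signs of the diagonal of $F_0$, with either sign chosen at a zero. Then $D_\chi$ is a nearest orthogonal matrix to $F_0\otimes I$, so $|U-D_\chi|_F\le2|U-F_0\otimes I|_F$. ∎

The second lemma replaces sixteen orthogonal unknowns by a single one. Matrices of size $16d$ are partitioned into blocks of size $d$, and

$$
K:=\operatorname{diag}(1^2I_d,\,2^2I_d,\,\dots,\,16^2I_d).
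$$

**Lemma 10.** *Let $B$ have zero diagonal blocks and $\|B\|\le1$, and let $0<\delta\le1$. Then*

$$
\min_S|SK-KS-\delta B|_F=\delta\min_Y|\operatorname{skew}(Y^\top B)|_F+O(\delta^2\sqrt d),
$$

*where $S$ ranges over all orthogonal matrices and $Y$ over the block-diagonal ones.*

*Proof.* Given $Y$, the matrix $\operatorname{sym}(Y^\top B)$ has zero diagonal blocks. Dividing its $(i,j)$ block by $j^2-i^2$ for $i\ne j$ gives a skew-symmetric $\Omega$ with $\|\Omega\|\le16$ and $\Omega K-K\Omega=\operatorname{sym}(Y^\top B)$. Take $S=Ye^{\delta\Omega}$. Since $Y$ commutes with $K$, the matrix $SK-KS-\delta B$ equals $-\delta Y\operatorname{skew}(Y^\top B)$ up to a term of spectral norm $O(\delta^2)$. This proves the upper bound.

Conversely, let $S$ be a minimizer. Comparison with the identity gives $|SK-KS|_F\le2\delta|B|_F\le8\delta\sqrt d$. The same bound then holds for the off-diagonal block part $S_{\rm off}$ of $S$. Let $Y_i$ be an orthogonal polar factor of $S_{ii}$, and let $Y=\operatorname{diag}(Y_1,\dots,Y_{16})$. Then

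$$
\sum_i|S_{ii}-Y_i|_F^2=\sum_{i,j}(1-\sigma_j(S_{ii}))^2\le\sum_{i,j}(1-\sigma_j(S_{ii})^2)=|S_{\rm off}|_F^2,
$$

so $|S-Y|_F=O(\delta\sqrt d)$. The matrix $S^\top(SK-KS)=K-S^\top KS$ is symmetric. Therefore

$$
|SK-KS-\delta B|_F\ge\delta|\operatorname{skew}(S^\top B)|_F\ge\delta|\operatorname{skew}(Y^\top B)|_F-O(\delta^2\sqrt d).\qquad∎
$$

The third lemma combines the two constructions.

**Lemma 11.** *There are an absolute rational $\gamma>0$ and an absolute integer $c_1\ge1$ with the following property. From a graph $G$ as in Proposition 4, one can compute in polynomial time a rational $a$ with $\gamma\le a\le1$. For every $\ell\ge c_1N^2$, one can then compute, in time polynomial in $\ell$, rational $\ell\times\ell$ matrices $C_\ell,L_\ell,R_\ell$ of spectral norm at most $1/2$ such that*

$$
\max_{S\in\mathcal S}|C_\ell+L_\ell SR_\ell|_F^2\quad
\begin{cases}\ge a\ell&\text{for a yes-graph},\\ \le(a-\gamma)\ell&\text{for a no-graph}.\end{cases}
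$$

*Proof.* Let $0<\omega\le1/3$ be a rational constant, to be fixed at the end. Take the largest $h=\pi^2+\pi+1$, with $\pi$ prime, such that $d:=Nh\le\ell/16$. By the prime number theorem, if $c_1$ is large in terms of $\omega$, then

$$
16d\ge(1-\omega^7)\ell,\qquad h\ge\max\{N,\omega^{-2}\}.
$$

Let $A$ be the Kronecker product of the adjacency matrix of $G$ with $I_h$, so that $\|A\|\le3$. For $i,j\in[1,8]$, define

$$
A_{ij}=A'_{ij}=I\ \ (i\ne j),\qquad A_{ii}=A'_{ii}=P_i\ \ (i\le7),\qquad A_{88}=-A'_{88}=\omega A.
$$

For orthogonal $d\times d$ matrices $U_i,V_j$, put

$$
\mathcal E:=\sum_{i,j=1}^8|U_iA_{ij}-A'_{ij}V_j|_F^2,
$$

and let $u:=\operatorname{uncut}G/N\le3/2$.

We first determine the minimum of $\mathcal E$. The quantity $|D_\chi A+AD_\chi|_F^2$ equals $8h$ times the number of edges left uncut by $\chi$. Taking all unknowns equal to the best $D_\chi$ gives $\min\mathcal E\le8\omega^2du$.

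At a minimizer, every term of $\mathcal E$ is therefore $O(\omega^2d)$. The terms with $i\ne j$ place all sixteen unknowns within $O(\omega\sqrt d)$ of $U_1$. The terms with $i=j\le7$ then give $|U_1P_i-P_iU_1|_F=O(\omega\sqrt d)$. Since $\sqrt N\le\omega\sqrt d$, Lemma 9 places $U_8$ and $V_8$ within $O(\omega\sqrt d)$ of a common $D_\chi$. Using the term $i=j=8$ as a lower bound, we obtain

$$
\min\sqrt{\mathcal E}=\omega\sqrt{8d}\,\big(\sqrt u+O(\omega)\big).
$$

Next, let $B$ have the block $A_{ij}/8$ in position $(i,8+j)$, the block $(A'_{ij})^\top/8$ in position $(8+j,i)$, and zeros elsewhere. Then $\|B\|\le1$. For $Y=\operatorname{diag}(U_1^\top,\dots,U_8^\top,V_1,\dots,V_8)$, we have $|\operatorname{skew}(Y^\top B)|_F^2=\mathcal E/128$. Lemma 10 with $\delta=\omega^2$ gives

$$
\min_{S\text{ orthogonal}}|SK-KS-\delta B|_F^2=\frac{\omega^6d}{16}\big(u+O(\omega)\big). \tag{3}
$$

Set $D:=K^{1/2}$ and $C_0:=\frac\delta2D^{-1}(BK-KB)D^{-1}$, so that $\|D\|=16$ and $\|C_0\|\le16$. For orthogonal $S$, expanding the squares yields

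$$
|C_0+DSD|_F^2=\kappa d-\tfrac12|SK-KS-\delta B|_F^2,\qquad
\kappa d:=|K|_F^2+|C_0|_F^2+\tfrac{\delta^2}2|B|_F^2. \tag{4}
$$

Every block of $K$, $B$ and $C_0$ is a fixed rational multiple of $A$ or of a permutation matrix. Hence $\kappa$ is rational and depends only on $\omega$ and the number of edges per vertex. In particular, it does not depend on $\ell$. Also, $1\le\kappa\le2^{24}$.

Let $C_\ell=C_0/1024$ and $L_\ell=R_\ell=D/32$, padded with zeros to size $\ell$. A convex function on the square contractions attains its maximum at an orthogonal matrix. Thus (3) and (4) give

$$
\frac1\ell\max_{S\in\mathcal S}|C_\ell+L_\ell SR_\ell|_F^2=2^{-24}\Big(\kappa-\frac{\omega^6}{32}\big(u+O(\omega)\big)\Big).
$$

Fix $\omega$ so that the term $O(\omega)$ has absolute value at most $(\beta-\alpha)/3$. The claim follows with

$$
a:=2^{-24}\Big(\kappa-\frac{\omega^6(2\alpha+\beta)}{96}\Big),\qquad
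\gamma:=2^{-24}\,\frac{\omega^6(\beta-\alpha)}{96}.\qquad∎
$$

The fourth lemma shows that a violation of (2) can be found in a short list of vectors. Put

$$
\eta:=\varepsilon/100,\qquad n_t:=\lfloor n/2^t\rfloor,\qquad J_t:=[n_{t+1}+1,\,n_t],
$$

and suppose that $k=n_{t_0}\ge1$. Call an index *admissible* if it is one of $n_0,\dots,n_{t_0}$, or if it is at most $k$ and of the form $\lceil(1+\eta)^j\rceil$ for an integer $j\ge0$. Call $x\in\mathbb R^n_\downarrow$ *regular* if:

- $x_1=1$;
- its nonzero entries are integer powers of $1+\eta$ and are at least $\eta/n$;
- $x_i>x_{i+1}$ occurs only at admissible indices $i$.

**Lemma 12.** *For fixed $\varepsilon$, the regular vectors can be listed in time polynomial in $n$. If $k<\operatorname{dep}_\varepsilon(g)$, one of them satisfies $g(T_kx)\le(1-\varepsilon/3)g(x)$.*

*Proof.* A regular vector is specified by a monotone map between two ordered sets of size $O(\log n)$. There are $2^{O(\log n)}$ such maps, which proves the first claim.

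Choose $y\in\mathbb R^n_\downarrow$ with $g(T_ky)<(1-\varepsilon)g(y)$. On each $J_t$ with $t<t_0$, replace the entries of $y$ by their maximum. This gives a vector $y'\ge y$. Doubling an index maps $J_t$ into $J_{t-1}$ for $t\ge1$, and maps $J_0$ beyond $n$. Hence $T_ky'\le y$, and

$$
g(T_k^2y')\le g(T_ky)<(1-\varepsilon/2)^2g(y').
$$

Consequently, some $y''\in\{y',T_ky'\}$ satisfies $g(T_ky'')<(1-\varepsilon/2)g(y'')$. This vector is constant on each $J_t$ with $t<t_0$. Scale it so that $y''_1=1$.

Write $y''$ as a nonnegative combination of vectors $\mathbf 1_{[1,i]}$, where $i\le k$ or $i$ is admissible. Replace each $i$ by the largest admissible $i'\le i$. Since $i\le(1+\eta)i'$, the resulting vector $\tilde y$ satisfies $y''\prec_w(1+\eta)\tilde y$. Round its entries down to powers of $1+\eta$, and set those below $\eta/n$ to zero. We obtain a regular $x\le y''$ with

$$
g(x)\ge(1-\eta)(1+\eta)^{-2}g(y'')\ge(1-3\eta)g(y'').
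$$

Therefore $g(T_kx)\le g(T_ky'')\le(1-\varepsilon/3)g(x)$. ∎

We can now prove the lower bound. A norm may be sensitive to thinning only through the combined effect of many scales of singular values. We therefore place a copy of Lemma 11 at many scales at once.

*Proof of Theorem 7(a).* Write $g=g_n$, take $a$ from Lemma 11, and put $b:=a-\gamma$. For a large absolute constant $c_2$, define

$$
M:=\Big\lceil\frac{40}{\gamma\eta\varepsilon}\Big\rceil,\quad
\Lambda:=\lceil c_2\varepsilon^{-3}\rceil,\quad
\nu:=\Lambda^{-2},\quad
\rho:=(1+\eta)^{-\Lambda},\quad
\Delta:=\frac{\nu\gamma\varepsilon}{50M\Lambda}.
$$

We have $M=\Theta(\varepsilon^{-2})$ and $\sqrt\rho\le\exp(-\Lambda^{2/3}/400)$. Hence $c_2$ can be chosen so that

$$
\nu\le\frac\eta{2M},\qquad\rho\le\frac14,\qquad4\sqrt\rho+\nu^2\le\frac\Delta2. \tag{5}
$$

With this choice, $\Delta=\Theta(\varepsilon^{12})$.

*Step 1: finding a sensitive vector.* Put $k_0:=c_1(M+1)^2N^2$ and $c_\varepsilon:=2c_1(M+1)^2$. If $n<k_0$, report failure. Otherwise, let $k=n_{t_0}$ be the smallest $n_t$ that is at least $k_0$, so that $k<2k_0$.

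Evaluating $g$ to accuracy $\varepsilon/100$, search for a regular $x$ for which

$$
g(T_kx)\le(1-\varepsilon/4)g(x) \tag{6}
$$

can be certified. Report failure if there is none. By Lemma 12, the search succeeds when $\operatorname{dep}_\varepsilon(g)\ge c_\varepsilon N^2=2k_0$. Note that $g(x)\ge1$.

*Step 2: two patterns that the norm distinguishes.* For $0\le t<t_0$, let $z_t$ be the value of $x$ on $J_t$, and put $z_{-1}=0$. Then $x-T_kx$ equals $z_t-z_{t-1}$ on $J_t$. Call $t$ *active* if $z_t>z_{t-1}$. In that case $z_{t-1}\le z_t/(1+\eta)$.

Split each active $J_t$ into consecutive intervals $I_{t,0},I_{t,1},\dots,I_{t,M}$, of which the last $M$ have length $\ell_t:=\lfloor\#J_t/(M+1)\rfloor$. Since $k\le n_{t+1}\le\#J_t\le n_{t+1}+1$, we have

$$
\ell_t\ge c_1(M+1)N^2,\qquad\ell_t\le\#I_{t,0}\le2\ell_t\le2n_{t+1}/M. \tag{7}
$$

Let $\phi_m:=1-m\eta/(2M)$. Let $f_t\in\mathbb R^{\ell_t}_\downarrow$ be the vector with sum $b\ell_t$ consisting of ones, at most one fractional entry, and zeros. For $m\ge1$, define two patterns on $I_{t,m}$:

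$$
\text{low: }\ z_t(\phi_m\mathbf 1+\nu f_t),\qquad\qquad
\text{high: }\ z_t(\phi_m+\nu a)\mathbf 1.
$$

Obtain $y^-$ from $x$ by inserting all the low patterns, and $y^+$ by inserting all the high patterns. By (5), both vectors lie between $(1-\eta)x$ and $x$. Moreover, $y^-$ is nonincreasing, because $\phi_m+\nu\le\phi_{m-1}$ and $\phi_M\ge1/(1+\eta)$.

Choose $w$ of dual norm one with $w^\top y^-=g(y^-)$. Replacing $w$ by the nonincreasing rearrangement of its absolute values preserves both properties, so we may assume $w\in\mathbb R^n_\downarrow$. Define

$$
G_m:=\sum_{t\text{ active}}z_t\,w(I_{t,m}).
$$

From (6),

$$
\sum_{m=0}^MG_m\ge w^\top(x-T_kx)\ge g(y^-)-g(T_kx)\ge\frac\varepsilon5g(x). \tag{8}
$$

Since $w$ is nonincreasing, (7) gives $w(I_{t,0})\le\frac2Mw([1,n_t])$. For active $t$ we have $z_t\le\frac2\eta(z_t-z_{t-1})$. Also, $\sum_{t<t_0}(z_t-z_{t-1})\mathbf 1_{[1,n_t]}\le x$. Together these yield

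$$
G_0\le\frac4{\eta M}\,w^\top x\le\frac{\gamma\varepsilon}{10}g(x). \tag{9}
$$

Every entry of $w$ on $I_{t,m}$ is at most $w(I_{t,m-1})/\ell_t$. The inner product of these entries with $f_t$ is therefore at most $b\,w(I_{t,m-1})$. Using (8) and (9), we conclude that

$$
\begin{aligned}
g(y^+)-g(y^-)&\ge w^\top(y^+-y^-)\ge\nu\sum_{m=1}^M(aG_m-bG_{m-1})\\
&\ge\nu\Big(\gamma\sum_{m=0}^MG_m-G_0\Big)\ge\frac{\nu\gamma\varepsilon}{10}g(x).
\end{aligned}\tag{10}
$$

*Step 3: separating the scales.* The active values are $z_t=(1+\eta)^{-j_t}$ for distinct integers $j_t$. Divide the intervals $I_{t,m}$ with $m\ge1$ into at most $M\Lambda$ groups, according to $m$ and $j_t\bmod\Lambda$. Pass from $y^-$ to $y^+$ by switching one group at a time from low to high.

By (10), some switch raises $g$ by at least $5\Delta g(x)$. Approximate evaluation therefore finds two consecutive vectors $v^-,v^+\le x$ in this sequence with

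$$
g(v^+)-g(v^-)\ge4\Delta g(x). \tag{11}
$$

Let $I_1,I_2,\dots$ be the intervals of the switched group. Denote their common index by $m$ and their values $z_t$ by $\zeta_1>\zeta_2>\cdots$. Then $\zeta_{j+1}\le\rho\zeta_j$.

*Step 4: the instance.* Let $v$ equal $\phi_m\zeta_j$ on $I_j$ and agree with $v^\pm$ elsewhere. Let $W$ be the diagonal matrix with entries $\sqrt{2\nu\phi_m}\,\zeta_j$ on $I_j$ and zeros elsewhere, so that $|W|\le g(x)$. Let $C',L',R'$ be the block-diagonal $n\times n$ matrices that carry the matrices of Lemma 11 on each $I_j$ and vanish elsewhere. The lemma applies by (7). Consider

$$
\mathcal X:=\left\{\begin{bmatrix}\operatorname{diag}(v)\\W^{1/2}(C'+L'SR')W^{1/2}\end{bmatrix}:S\in\mathcal S\right\}.
$$

This set has the form $C+L\mathcal SR$ with $L=\operatorname{diag}(0,W^{1/2}L')$ and $R=R'W^{1/2}$.

Fix $S$, put $X:=C'+L'SR'$, and let $X_{ij}$ be the block of $X$ on $I_i\times I_j$. Since $\|X\|\le1$, the $i$th block superdiagonal of $W^{1/2}XW^{1/2}$ equals $W$ times a matrix of spectral norm at most $\rho^{i/2}$. The transposed statement holds for the subdiagonals. Deleting all off-diagonal blocks thus changes the norm of the element of $\mathcal X$ by at most

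$$
2\sum_{i\ge1}\rho^{i/2}g(x)\le4\sqrt\rho\,g(x).
$$

After this deletion, the singular values are the entries of $v$ outside the intervals $I_j$, together with the numbers

$$
\zeta_j\sqrt{\phi_m^2+2\nu\phi_m\sigma_i(X_{jj})^2}.
$$

Each of the latter is within $\nu^2\zeta_j$ of $\zeta_j(\phi_m+\nu\sigma_i(X_{jj})^2)$. Let $v(S)$ have these approximating entries on $I_j$ and agree with $v$ elsewhere. By (5), the norm of the element of $\mathcal X$ is within $\Delta g(x)/2$ of $g(v(S))$.

For a yes-graph, choose a block-diagonal $S$ with $|X_{jj}|_F^2\ge a\,\#I_j$ for every $j$. Averaging $v(S)$ over each $I_j$ does not increase $g$, and it produces a vector that is entrywise at least $v^+$. Hence $g(v(S))\ge g(v^+)$.

For a no-graph, let $S$ be arbitrary. Its diagonal blocks are contractions, so the numbers $\sigma_i(X_{jj})^2$ have sum at most $b\,\#I_j$. Each of them is at most one. On every $I_j$, the vector $v(S)$ is therefore weakly majorized by the low pattern. Hence $v(S)\prec_wv^-$ and $g(v(S))\le g(v^-)$.

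Finally, round $C,L,R$ to rational matrices with $L$ invertible, changing the maximal norm by at most $\Delta/2$. Inverse polynomial accuracy suffices, since these matrices have bounded spectral norm and $|\cdot|\le n\|\cdot\|$. Define the instance by (1). By (11),

$$
\operatorname{err}\ge g(v^-)+3\Delta g(x)\ \text{ for a yes-graph},\qquad
\operatorname{err}\le g(v^-)+\Delta g(x)\ \text{ for a no-graph}.
$$

Choose a rational $\theta$ between $g(v^-)+\Delta g(x)$ and $g(v^-)+2\Delta g(x)$. Then $\theta\le2g(x)$, so a yes-graph gives $\operatorname{err}\ge(1+\Delta/2)\theta$. ∎

We turn to the upper bound. For $C=0$, the proof in [1] exhibits one matrix that is worst-case in all unitarily invariant norms. The next theorem shows what remains of this for general $C$.

Let $\mathcal X=C+L\mathcal SR\subseteq\mathbb R^{p\times q}$, where $L$ and $R$ may be rectangular. Define

$$
H(\tau):=\begin{bmatrix}\tau LL^\top&C\\C^\top&\tau^{-1}R^\top R\end{bmatrix},\qquad
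\mu_i:=\inf_{\tau>0}\lambda_i(H(\tau))
$$

for $i\le n=\min\{p,q\}$, and $\mu_i:=0$ for $i>n$.

**Theorem 13.** *Every $X\in\mathcal X$ satisfies $\sigma_i(X)\le\mu_i$ for all $i$. There is one $X_*\in\mathcal X$ with $\sigma_i(X_*)\ge\mu_{2i-1}$ for all $i$. Consequently, in every unitarily invariant norm,*

$$
g(\mu_1,\mu_3,\dots,\mu_{2n-1})\le\max_{X\in\mathcal X}|X|\le g(\mu_1,\mu_2,\dots,\mu_n).
$$

The index $2i-1$ is sharp. Take $C=0$ and $L=R=\operatorname{diag}(2^{-1},\dots,2^{-n})$. Then $\mu_i=2^{-i-1}$ for $i\le n$. Horn's product inequality [14] gives $\sigma_1(X)\cdots\sigma_i(X)\le\mu_1\mu_3\cdots\mu_{2i-1}$ for all $X\in\mathcal X$ whenever $2i-1\le n$. In that range, every $X_*$ as in the theorem therefore has $\sigma_i(X_*)=\mu_{2i-1}$.

*Proof of Theorem 13.* For $S\in\mathcal S$, we have $2u^\top LSRv\le\tau\|L^\top u\|^2+\tau^{-1}\|Rv\|^2$. Hence

$$
\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}\le H(\tau)\quad\text{for all }X\in\mathcal X.
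$$

Comparing eigenvalues gives $\sigma_i(X)\le\mu_i$. By Proposition 2, all matrices on the left are smaller than $tI$ if and only if some $H(\tau)$ is. Thus $\max_{X\in\mathcal X}\|X\|=\mu_1$.

We construct $X_*$ by induction on $n$. The case $n=1$ has just been proved. Choose unit vectors $u,v$ with

$$
u^\top Cv+\|L^\top u\|\,\|Rv\|=\mu_1,
$$

and unit vectors $\xi,\zeta$ with $L^\top u=\|L^\top u\|\xi$ and $Rv=\|Rv\|\zeta$. Restrict $S$ to the contractions $\xi\zeta^\top+(I-\xi\xi^\top)S'(I-\zeta\zeta^\top)$ with $S'\in\mathcal S$. This gives a subset $\mathcal X'=C'+L'\mathcal SR'$ of $\mathcal X$, where

$$
C'=C+L\xi\zeta^\top R,\qquad L'=L(I-\xi\xi^\top),\qquad R'=(I-\zeta\zeta^\top)R.
$$

The matrix $H'(\tau)$ associated with these data is

$$
H'(\tau)=H(\tau)-ww^\top,\qquad
w=\begin{bmatrix}\tau^{1/2}L\xi\\-\tau^{-1/2}R^\top\zeta\end{bmatrix}. \tag{12}
$$

Every $X\in\mathcal X'$ satisfies $u^\top Xv=\mu_1\ge\|X\|$, so $Xv=\mu_1u$ and $X^\top u=\mu_1v$. Also, $L'^\top u=0$ and $R'v=0$. In orthonormal bases beginning with $u$ and $v$, we therefore have

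$$
\mathcal X'=\{\operatorname{diag}(\mu_1,X''):X''\in\mathcal X''\},
$$

where $\mathcal X''\subseteq\mathbb R^{(p-1)\times(q-1)}$ is a set of the same type. Let $H''(\tau)$ and $\mu''_i$ be the quantities associated with it. Then $H'(\tau)$ is orthogonally similar to $\operatorname{diag}(\mu_1,-\mu_1,H''(\tau))$.

Suppose $\mu_{i+2}>0$. By (12) and interlacing, $H'(\tau)$ has at least $i+1$ eigenvalues that are at least $\mu_{i+2}$. At least $i$ of them belong to $H''(\tau)$. Hence $\mu''_i\ge\mu_{i+2}$, and this also holds trivially when $\mu_{i+2}=0$.

By induction, some $X''_*\in\mathcal X''$ satisfies $\sigma_i(X''_*)\ge\mu''_{2i-1}\ge\mu_{2i+1}$ for all $i$. Take $X_*=\operatorname{diag}(\mu_1,X''_*)$. ∎

To prove Theorem 7(b), we combine $X_*$ with a search over the leading singular values. Call a nonnegative $x\in\mathbb R^k$ *attainable* if there are $X\in\mathcal X$ and matrices $U,V$, each with $k$ orthonormal columns, such that $(U^\top XV)_{ii}\ge x_i$ for all $i\le k$.

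**Lemma 14.** *If $x$ is attainable, then*

$$
g(x_1,\dots,x_k,\mu_{8(k+1)},\mu_{8(k+2)},\dots,\mu_{8n})\le\max_{X\in\mathcal X}|X|.
$$

*Proof.* Let $X=C+LSR$, $U$ and $V$ witness attainability, and write $X_*=C+LS_*R$. Let $P$ and $Q$ be the orthogonal projections onto the ranges of $L^\top U$ and $RV$. The matrix

$$
S':=PSQ+(I-P)S_*(I-Q)
$$

is a contraction, and $X':=C+LS'R$ satisfies $U^\top X'V=U^\top XV$. Moreover, $S'-S_*=P(SQ-S_*)-(I-P)S_*Q$ has rank at most $2k$.

Complete $U$ and $V$ to orthogonal matrices by $U_\perp$ and $V_\perp$, chosen so that $U_\perp^\top X'V_\perp$ is in singular value form. This compression deletes $k$ rows and $k$ columns. Interlacing therefore gives

$$
\sigma_j(U_\perp^\top X'V_\perp)\ge\sigma_{j+2k}(X')\ge\sigma_{j+4k}(X_*)\ge\mu_{2j+8k-1}\ge\mu_{8(k+j)}.
$$

In these bases, the main diagonal of $X'$ dominates the vector in the statement. ∎

*Proof of Theorem 7(b).* Take $C,L,R$ from Proposition 1, and note that $C$, $LL^\top$ and $R^\top R$ are rational. We may assume $\mathcal X\ne\{0\}$. Then $\mu_1$ is within a factor of two of $\max\{\|C\|,\|L\|\|R\|\}$, so $|\log\mu_1|$ is bounded by a polynomial in $s$.

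For rational $t$ and $i\le n$, we have $\mu_i<t$ if and only if $\tau(H(\tau)-tI)$ has fewer than $i$ nonnegative eigenvalues for some $\tau>0$. By Descartes' rule, the inertia of this symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. These coefficients are univariate polynomials in $\tau$, whose sign patterns can be listed in polynomial time.

Bisection thus gives a rational $\mu$ with $\mu_1/2\le\mu\le\mu_1$. With $\delta:=\varepsilon\mu/n$, it also gives nonnegative rationals $\tilde\mu_i$ with $\mu_i-\delta\le\tilde\mu_i\le\mu_i$.

A rational $x$ is attainable if and only if the following equations in $U,W\in\mathbb R^{p\times k}$, $V\in\mathbb R^{q\times k}$, $F\in\mathbb R^{k\times k}$ and $f\in\mathbb R^k$ have a solution:

$$
U^\top U=V^\top V=I,\qquad\big(U^\top(CV+W)\big)_{ii}=x_i+f_i^2\quad(i\le k),
$$

$$
V^\top(\Pi|\Pi_{22})V+W^\top\Pi_{22}W=F^\top F.
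$$

Indeed, the last equation is solvable for $F$ exactly when $(L^{-1}W)^\top L^{-1}W\le(RV)^\top RV$. This means that $W=LSRV$ for a contraction $S$. The system consists of $O(k^2)$ quadratic equations, so Proposition 5 decides it in time $s^{O(k^2)}$.

Test all $x$ whose entries are multiples of $\delta$ between $0$ and $2\mu$. There are at most $(2n/\varepsilon+1)^k$ of them. Let $E$ be the largest value of

$$
g_n(x_1,\dots,x_k,\tilde\mu_{8(k+1)},\dots,\tilde\mu_{8n})
$$

over the attainable ones. Lemma 14 gives $E\le\operatorname{err}$.

For the reverse bound, let $\sigma$ be the singular value vector of an element of $\mathcal X$ of maximal norm. Its first $k$ entries, rounded down to the grid, are attainable. Also, $\mu_{8i}\ge\sigma_{8i}=(T_k^3\sigma)_i$ for $i>k$. Applying (2) three times and using $\mu\le\mu_1\le\operatorname{err}$, we obtain

$$
E\ge g_n(T_k^3\sigma)-n\delta\ge(1-\varepsilon)^3\operatorname{err}-\varepsilon\mu\ge(1-4\varepsilon)\operatorname{err}.
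$$

Return a lower approximation of $E$ with error at most $\varepsilon\mu$. ∎

The classification now follows.

*Proof of Corollary 8.* Part (a) and the "if" direction of (c) follow from Theorem 7(b). For (b), apply Theorem 7(a) with $n$ polynomial in $N$ and large enough that $\operatorname{dep}_\varepsilon(g_n)\ge c_\varepsilon N^2$.

For the "only if" direction of (c), suppose that a quasi-polynomial-time scheme exists and that, for some $\varepsilon$, no polynomial in $\log n$ bounds $\operatorname{dep}_\varepsilon(g_n)$. Decreasing $\varepsilon$, we may take it rational and at most $1/10$. Then the gap in Theorem 7(a) can be decided in time $\exp(O((\log s)^b))$ for some $b\ge1$.

By Proposition 4, formulas of length at most $m$ reduce to graphs with at most $m^{b'}$ vertices, for a constant $b'$ and all large $m$. To decide a formula, run the algorithm of Theorem 7(a) on its graph for dimensions $1,2,\dots$ until it succeeds, and then decide the resulting instance. This procedure is correct, and it terminates because the depth is unbounded.

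Take $\delta$ from (H), and put $m(n):=\lceil(\log n)^{2b/\delta}\rceil$. For infinitely many $n$, we have $\operatorname{dep}_\varepsilon(g_n)\ge c_\varepsilon m(n)^{2b'}$. For such an $n$ and any formula of length at most $m(n)$, the search stops at dimension $n$ or earlier. The total time is $\exp(O((\log n)^b))$, which is below $2^{m(n)^\delta}$ for large $n$. This contradicts (H). ∎

## 4 Applications to data-driven modeling

### 4.1 Validation of a given model

For the autoregressive models in [1, Sec. 4], the data-consistent systems form a QMI-induced set. It is bounded when the regressor matrix has full row rank. Theorems 7(b) and 13 then apply to the worst-case error of any proposed model.

The lower bound already occurs for the static model $y(t)=Qu(t)+w(t)$. Given a rational triple $C,L,R$ from the proof of Theorem 7(a), take the input data $U_-=L^{-\top}$, the output data $Y_+=0$, and the noise bound $W_-W_-^\top\le R^\top R$. A matrix $Q$ is consistent with these data if and only if

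$$
Q(LL^\top)^{-1}Q^\top\le R^\top R,
$$

that is, $Q^\top\in L\mathcal SR$. The worst-case error of the model $-C^\top$ is exactly the error of the hard instance.

### 4.2 Chebyshev radii of larger sets

Our results also limit the sets to which the radius formula of [1] can be extended. One additional scalar uncertainty is enough to produce the difficulty, even though the Chebyshev center remains known.

**Proposition 15.** *In every norm, the sets*

$$
L\mathcal SR+\{tC:|t|\le1\}\qquad\text{and}\qquad(C+L\mathcal SR)\cup(-C+L\mathcal SR)
$$

*have $0$ as a Chebyshev center, and their Chebyshev radius is $\max_{X\in C+L\mathcal SR}|X|$. Hence Theorem 7 and Corollary 8 hold for these radii.*

*Proof.* Both sets are compact and symmetric about zero. Since $2|X|\le|X-Y|+|-X-Y|$ for every $Y$, zero is a Chebyshev center and the radius is the largest norm of an element. By convexity in $t$ and symmetry, this largest norm is attained in $C+L\mathcal SR$. ∎

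### 4.3 The choice of norm

For the commonly used norms, the depth can be read off from a sequence of weights.

**Proposition 16.** *Let $g(x)=(\sum_iw_ix_i^r)^{1/r}$ on $\mathbb R^n_\downarrow$, where $r\ge1$, $w\in\mathbb R^n_\downarrow$ and $w_1=1$. Put $W_j:=w([1,j])$. Then (2) holds if and only if*

$$
W_{\max\{k,\lfloor j/2\rfloor\}}\ge(1-\varepsilon)^rW_j\quad\text{for all }j\in[k,n].
$$

*Proof.* Both $g(x)^r$ and $g(T_kx)^r$ are linear in $(x_1^r,\dots,x_n^r)$, which is a nonnegative combination of the vectors $\mathbf 1_{[1,j]}$. It therefore suffices to test these vectors. The map $T_k$ fixes $\mathbf 1_{[1,j]}$ for $j\le k$, and sends it to $\mathbf 1_{[1,\max\{k,\lfloor j/2\rfloor\}]}$ for $j>k$. ∎

### 4.4 Examples

All exponents below are rational, so that the families are computable.

*Schatten norms.* For $1\le r<\infty$ and $\varepsilon=1/(10r)$, the Schatten $r$-norm has depth larger than $n/2$. Approximating the worst-case error within $1+c'r^{-12}$ is therefore NP-hard, for an absolute constant $c'>0$. This includes the nuclear and Frobenius norms. In the other direction, the two bounds of Theorem 13 differ by a factor of at most $2^{1/r}$, and they coincide for the spectral norm.

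*Ky Fan norms.* For $\varepsilon<1/2$, the depth of the Ky Fan $m$-norm lies between $(1-\varepsilon)m$ and $m$. Let $m=m(n)$ be computable in time polynomial in $n$. Bounded $m$ gives a polynomial-time scheme, and $m\ge n^\delta$ gives constant-factor NP-hardness. Under (H), a quasi-polynomial-time scheme exists exactly when $m$ is polylogarithmic.

*Power weights.* Let $|X|=\sum_ii^{-\vartheta}\sigma_i(X)$ with $\vartheta\ge0$. If $\vartheta<1$, then $W_{\lfloor n/2\rfloor}/W_n\to2^{\vartheta-1}<1$. The depth then exceeds $n/2$ for small $\varepsilon$ and large $n$.

If $\vartheta=1$, then $W_j-W_{\lfloor j/2\rfloor}\le1$ and $W_j\ge\ln j$, so the depth is at most $\lceil e^{1/\varepsilon}\rceil$. The same bound holds for $\vartheta>1$, because $W_{\lfloor j/2\rfloor}/W_j$ is nondecreasing in $\vartheta$. Unless P = NP, a polynomial-time scheme thus exists exactly for $\vartheta\ge1$.

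The boundary case $\vartheta=1$ shows why the criterion involves thinning rather than truncation. The first $k$ singular values carry only about a fraction $\ln k/\ln n$ of the norm of the identity matrix. No bounded number of singular values approximates this norm, yet its worst-case error has a polynomial-time scheme.

## 5 Conclusions

The closed-form radius of [1] treats all unitarily invariant norms alike. We have shown that, unless P = NP, no efficiently computable formula does so for arbitrary estimates, even approximately to arbitrary precision. For computable families of norms, the depth bounds the difficulty from above and below. Under (H), it determines exactly when a quasi-polynomial-time scheme exists. In every unitarily invariant norm, the error is enclosed by the two bounds of Theorem 13.

Three questions remain open. The hardness factor $1+c\varepsilon^{12}$ has not been optimized, and the best approximation factor for a given Schatten norm is not determined here. For unbounded but polylogarithmic depth, we have not decided whether a polynomial-time scheme exists. Finally, the estimates constructed in Theorem 7(a) need not be data-consistent, and it would be useful to know whether the classification changes under that restriction.

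## References

[1] A. Shakouri, H. J. van Waarde, M. K. Camlibel. Chebyshev centers and radii for sets induced by quadratic matrix inequalities. arXiv:2403.05315 (2024).

[2] H. J. van Waarde, M. K. Camlibel, J. Eising, H. L. Trentelman. Quadratic matrix inequalities with applications to data-based control. *SIAM J. Control Optim.* 61 (2023).

[3] A. Shakouri, H. J. van Waarde, M. K. Camlibel. Experiment design for set-membership identification: From prior knowledge to universal inputs. arXiv:2607.00844 (2026).

[4] I. R. Petersen. A stabilization algorithm for a class of uncertain linear systems. *Systems Control Lett.* 8 (1987).

[5] A. Bisoffi, C. De Persis, P. Tesi. Data-driven control via Petersen's lemma. *Automatica* 145 (2022).

[6] K. Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913 (2026).

[7] Z. Lai, L.-H. Lim, T. Tang. Stiefel optimization is NP-hard. arXiv:2507.02839 (2025).

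[8] D. W. Boyd. Indices of function spaces and their relationship to interpolation. *Canad. J. Math.* 21 (1969).

[9] A. W. Harrow. Quantum expanders from any classical Cayley graph expander. *Quantum Inf. Comput.* 8 (2008).

[10] J. Kempe, A. Kitaev, O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.* 35 (2006).

[11] D. Chakrabarty, C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *Proc. STOC* (2019).

[12] N. J. Young. The Nevanlinna–Pick problem for matrix-valued functions. *J. Operator Theory* 15 (1986).

[13] B. Bernhardsson, A. Rantzer, L. Qiu. Real perturbation values and real quadratic forms in a complex vector space. *Linear Algebra Appl.* 270 (1998).

[14] R. Bhatia. *Matrix Analysis*. Springer (1997).

[15] P. Berman, M. Karpinski. On some tighter inapproximability results. *Proc. ICALP* (1999).

[16] D. Grigoriev, D. V. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Comput. Complexity* 14 (2005).

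[17] B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*. Cambridge University Press (2008).
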